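# A NEARLY SHARP LOWER BOUND FOR THE DAMPED SCHUR–NEWTON METHOD IN POISSON CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how the worst-case iteration count of the Armijo-damped nonsmooth Schur–Newton method of Gräser and Kornhuber depends on the regularization parameter $\varepsilon$. The setting is their discretization of Poisson control on the unit square, with piecewise constant controls and control bounds that may vary from triangle to triangle. For small $\varepsilon$ and a suitable uniform mesh, data and initial iterate, the method needs $\varepsilon^{-2}/\operatorname{polylog}(1/\varepsilon)$ steps to halve the error in the dual functional. At most $O(\varepsilon^{-2})$ steps are ever needed, and an Uzawa iteration with fixed preconditioner needs only $O(\varepsilon^{-1})$. Thus active set preconditioning can essentially square the iteration count.

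## 1. Introduction

We consider the control constrained problem

$$
\min\ \tfrac12\|y-y_0\|_{L^2}^2+\tfrac\varepsilon2\|u\|_{L^2}^2,\qquad -\Delta y=u\ \text{ in }\Omega=(0,1)^2,\quad y|_{\partial\Omega}=0,\quad a\le u\le b. \tag{1.1}
$$

Gräser and Kornhuber [5] reduce its discretization to the unconstrained minimization of a dual functional $h$, which they carry out by nonsmooth Newton steps with Armijo damping. Their Theorem 4.1 gives global linear convergence and, for nondegenerate problems, finite termination. Their experiments need many more steps for small $\varepsilon$, particularly on coarse meshes. We ask how far the convergence estimate can be improved in $\varepsilon$.

The undamped iteration is the primal–dual active set method [6], whose local convergence for fixed $\varepsilon$ is mesh independent under suitable assumptions [7]. Globalization by the dual functional is analyzed in function space in [8, 12]. Negative results for related methods include cycles [1], a lower bound linear in the dimension [4], and mesh dependence for obstacle problems [11].

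The closest result known to us is due to de Klerk, Glineur and Taylor [3, Theorem 5.1 and Example 5.2]. It implies that exact line search with variable preconditioners of condition number $\kappa$, applied to a functional of condition number $\kappa$, has worst-case rate $((\kappa^2-1)/(\kappa^2+1))^2$. There an adversary chooses both the functional and the directions. In (1.1) we have $\kappa\lesssim1/\varepsilon$, but all matrices are fixed by the mesh and the preconditioner is the Newton matrix itself. We know of no earlier lower bound in $\varepsilon$ for the damped method on this problem.

We show that the exponent $2$ is nevertheless attained. Let $\varepsilon$ be small and let the mesh size satisfy $\varepsilon^{1/36}\le h_J\le|\log\varepsilon|^{-p}$, where $p$ is an absolute constant. Then there are $y_0$, piecewise constant bounds $a<b$ and an initial iterate for which $h_J^{50}\varepsilon^{-2}$ steps do not halve the error in $h$ (Theorem 5.1). The experiments in [5] use $a=-1$, $b=1$, while the theory there covers general boxes. Our construction needs this freedom.

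The proof has three ingredients. First, there are about twice as many controls as nodes, so triangles on which the control is unconstrained can be wired into linear circuits. This lets us prescribe a reduced Hessian. (General linear equations are encoded in structured ones, for a different purpose, in [10].) Second, one variable performs the classical two-cycle of Newton's method across a kink. It keeps the step size near $\varepsilon$ and keeps returning certain controls to the inactive set just as they leave it. Third, the resulting wrong active sets guide the iterates along a path that is folded in the manner of Klee and Minty [9].

Section 2 contains the setting and the upper bounds. The circuits are built in Section 3, and the slow reduced problem is analyzed in Section 4. Section 5 combines the two.

## 2. The discrete control problem

### 2.1. Assumptions and notation

As in [5, Section 6.1], $\mathcal T_J$ results from $J$ uniform refinements of the partition of $\Omega$ by its diagonals, and $h_J=2^{-J}$. States are continuous and piecewise linear. Controls and bounds are piecewise constant. Let $A_{\mathcal S}$ be the stiffness matrix and $D_{\mathcal S}$ the lumped mass matrix. Let $\ell_T(w)=\langle\ell_T,w\rangle$ be the sum of the values of $w$ at the vertices of the triangle $T$. All triangles have the same area $|T|=h_J^2/4$. The nonlinear Schur complement $H=\nabla h$ and the Newton matrix are

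$$
H(w)=A_{\mathcal S}(D_{\mathcal S}^{-1}A_{\mathcal S}w-y_0)+\frac{|T|}{3}\sum_T u_T(w)\,\ell_T,\qquad u_T(w)=\operatorname{Proj}_{[a_T,b_T]}\frac{\ell_T(w)}{3\varepsilon},
$$

$$
S(w)=A_{\mathcal S}D_{\mathcal S}^{-1}A_{\mathcal S}+\frac{|T|}{9\varepsilon}\sum_{T:\ a_T<u_T(w)<b_T}\ell_T\ell_T^T .
$$

Let $w^*$ minimize $h$, and fix $\beta,\delta\in(0,1)$. The method reads

$$
w^{\nu+1}=w^\nu+\rho^\nu d^\nu,\qquad d^\nu=-S(w^\nu)^{-1}H(w^\nu), \tag{2.1}
$$

where $\rho^\nu$ is the largest $r\in\{1,\beta,\beta^2,\dots\}$ such that

$$
h(w^\nu+rd^\nu)\le h(w^\nu)+\delta r\langle H(w^\nu),d^\nu\rangle .
$$

Let $M$ be the Newton matrix of the empty active set. Since $S(w)\le M$, the initial trial step in [5, (6.4)] equals $1$. Hence (2.1) with $\beta=\delta=\frac12$ is the algorithm used there.

From Section 2.3 on we assume

**(A)** $\quad\varepsilon\le\varepsilon_0(\beta,\delta)\quad$ and $\quad|\log\varepsilon|^{p}\le\Lambda:=2^J\le\varepsilon^{-1/36}$.

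*The symbol $O(\cdot)$ then hides factors $C|\log\varepsilon|^{C'}$*, with $C=C(\beta,\delta)$ and absolute $C'$. We write $o(1)$ for $O(\Lambda^{-1/2})$. The constant $p$ is chosen last, so large that every $o(1)$ tends to zero with $\varepsilon_0$.

### 2.2. Upper bounds

The following argument is standard (cf. [2, Section 9.5.3]).

**Proposition 2.1.** *Let $\varepsilon\le1$ and $\kappa=1+1/\varepsilon$. For all meshes and data, each step of (2.1) multiplies $h(w)-h(w^*)$ by at most $1-4\beta\delta(1-\delta)\kappa^{-2}$. The Uzawa step $w\mapsto w-M^{-1}H(w)$ multiplies it by at most $1-\kappa^{-1}$.*

*Proof.* We have

$$
\tfrac{|T|}9\sum_T\ell_T(w)^2\le\langle D_{\mathcal S}w,w\rangle\le4\|w\|_{L^2}^2\le\langle A_{\mathcal S}w,w\rangle .
$$

Hence $A_{\mathcal S}D_{\mathcal S}^{-1}A_{\mathcal S}\ge D_{\mathcal S}$ and $\kappa^{-1}M\le S(w)\le M$. Consequently

$$
h(w+d)\le h(w)+\langle H(w),d\rangle+\tfrac12\|d\|_M^2,\qquad \|H(w)\|^2_{M^{-1}}\ge\tfrac2\kappa\,(h(w)-h(w^*)).
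$$

This proves the second claim. For the Newton direction, $\lambda^2=-\langle H,d\rangle$ satisfies $\|d\|_M^2\le\kappa\lambda^2$ and $\lambda^2\ge\|H\|_{M^{-1}}^2$. Every $r\le2(1-\delta)/\kappa$ therefore passes the Armijo test, and $h$ decreases by at least $2\beta\delta(1-\delta)\lambda^2/\kappa$. $\square$

### 2.3. Reduction to few triangles

Substitute $w=3\varepsilon v$. Up to a positive factor and an additive constant, neither of which affects (2.1), $h$ becomes

$$
\tfrac12\langle Ev,v\rangle-\langle r_0,v\rangle+\sum_T\psi_T(\ell_T(v)),\qquad \psi_T'=\operatorname{Proj}_{[a_T,b_T]}. \tag{2.2}
$$

Here $E=9\varepsilon|T|^{-1}A_{\mathcal S}D_{\mathcal S}^{-1}A_{\mathcal S}$ satisfies $\|E\|=O(\varepsilon\Lambda^4)$, and $r_0=3|T|^{-1}A_{\mathcal S}y_0$ can be any vector.

Choose a set $\mathcal W$ of triangles and further triangles $T_i\notin\mathcal W$, called *ports*, such that $Pv=(\ell_{T_i}(v))_i$ is surjective. Define the reduced Hessian $Q$ by

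$$
\langle Q\ell,\ell\rangle=\min\Big\{\langle Ev,v\rangle+\sum_{T\in\mathcal W}\ell_T(v)^2\ \Big|\ Pv=\ell\Big\}. \tag{2.3}
$$

**Lemma 2.1.** *Let $\Psi(\ell)$ be the sum of $\frac12\langle Q\ell,\ell\rangle$, an affine function, and $C^1$ functions $\psi_i(\ell_i)$, where each $\psi_i''$ is the characteristic function of an open interval. Let $\ell^0,\dots,\ell^{\bar\nu}$ be damped Newton iterates for $\Psi$, and let $\bar\ell$ be any point. Then there are $y_0$, finite bounds $a<b$, an initial iterate $w^0$ and constants $c_1>0$, $c_2$ such that*

$$
h(w^\nu)=c_1\Psi(\ell^\nu)+c_2\quad(\nu\le\bar\nu),\qquad h(w^*)\le c_1\Psi(\bar\ell)+c_2 .
$$

*Proof.* First take $\psi_T(s)=s^2/2$ on $\mathcal W$, $\psi_{T_i}=\psi_i$, $\psi_T=0$ otherwise, and $r_0\in\operatorname{ran}P^T$. Put $S_0=E+\sum_{\mathcal W}\ell_T\ell_T^T$. The minimizers in (2.3) form the space $\mathcal V=\operatorname{ran}S_0^{-1}P^T$.

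At $v\in\mathcal V$ the gradient lies in $\operatorname{ran}P^T$. The Newton equation then gives $S_0d\in\operatorname{ran}P^T$, so $d\in\mathcal V$. Thus the iteration is that of the restriction to $\mathcal V$. For suitable $r_0$, this restriction is $\Psi$ up to a constant.

Now let $Z$ exceed all finite interval ends, and all $|\ell_T(v)|$ at the iterates, at the Armijo trial points and at the point belonging to $\bar\ell$. Replace infinite ends by $\pm Z$, and put $[a_T,b_T]=[Z,Z+1]$ on the unused triangles. On $\{\max_T|\ell_T(v)|<Z\}$, the functional (2.2) then differs from the previous one by an affine function. Its linear part is absorbed into $r_0$. $\square$

## 3. Prescribing the reduced Hessian

### 3.1. Registers

The lower quarter of $\mathcal T_J$ has the nodes $(\frac12,\frac12)+\frac{h_J}2(\eta_2-\eta_1,-\eta_1-\eta_2)$, where $\eta\in\mathbb N_0^2$ and $\eta_1+\eta_2\le\Lambda$. Its triangles are $\{\eta,\eta+e_1,\eta+e_2\}$ and $\{\eta,\eta-e_1,\eta-e_2\}$. Reflection in the vertical axis of $\Omega$ preserves $\mathcal T_J$ and exchanges $\eta_1$ and $\eta_2$. We call nodal vectors *even* or *odd* with respect to this reflection.

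Let $N=O(1)$, so that $4N+1<\Lambda$. To each *site* $(i,j)\in\{0,\dots,N\}^2$ we assign the node $\eta=(N+2i-j,\,N-i+2j)$. Let $v^0_{ij},v^1_{ij},v^2_{ij}$ be the values of $v$ at $\eta,\eta+e_1,\eta+e_2$. All these nodes are distinct and interior. The six triangles around $\eta$ are said to *belong* to the site:

| triangle | $\ell_T(v)-v^0_{ij}$ |
|---|---|
| core | $v^1_{ij}+v^2_{ij}$ |
| row bond | $v^1_{i-1,j}+v^2_{ij}$ |
| column bond | $v^1_{ij}+v^2_{i,j-1}$ |
| diagonal | $v^1_{i-1,j-1}+v^2_{i-1,j-1}$ |
| probe | $v^1_{i-1,j}+v^2_{i-1,j-1}$ |
| mirror probe | $v^1_{i-1,j-1}+v^2_{i,j-1}$ |

The reflection maps $v^0_{ij}$ to $v^0_{ji}$ and $v^1_{ij}$ to $v^2_{ji}$.

The set $\mathcal W$ will be invariant under the reflection. It contains all cores. Some indices $j$ are declared *live*, and for these $\mathcal W$ contains the row bonds at $(i,j)$ and the column bonds at $(j,i)$ for all $i\ge1$. Put $e=(\ell_T(v))_{T\in\mathcal W}$. We write $\simeq$ for equality up to *noise*, meaning a linear function of $e$ of norm $O(1)$.

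Fix a reference index $N_1$ that is not live. Subtracting cores from bonds gives $v^1_{ij}\simeq v^1_{N_1,j}$ for live $j$, and $v^2_{ij}\simeq v^2_{i,N_1}$ for live $i$. For consecutive live indices $i^-<i$, the *register* $i$ is the pair

$$
g_i=v^2_{i,N_1}-v^2_{i^-,N_1},\qquad g_i'=v^1_{N_1,i}-v^1_{N_1,i^-}.
$$

It is *narrow* if $i^-=i-1$ and *wide* if $i^-=i-2$. We have $g_i'=g_i$ for even $v$ and $g_i'=-g_i$ for odd $v$.

For narrow registers, the table shows that the probe at $(i,i)$ has $\ell_T\simeq-g_i$ and the diagonal at $(i,j)$ has $\ell_T\simeq-g_i-g_j'$. By adding triangles and their mirror images to $\mathcal W$, we can thus impose the following relations and their mirror images:

1. $g_i\simeq0$ for narrow $i$, by the probe at $(i,i)$.
2. $g_i+g_j'\simeq0$ for narrow $i\ne j$, by the diagonal at $(i,j)$.
3. $g_{i-1}+g_i+g_j'\simeq0$ for narrow $i-1,i$ and wide $j$, by the diagonals at $(i-1,j-1)$ and $(i,j)$.

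Conversely, $e$ and the registers can be prescribed freely, subject only to the imposed relations with their noise terms. The bonds determine $v^1,v^2$ along live rows and columns from the reference values. The first diagonal in relation 3 determines $v^1_{i-1,j-1}$, which no bond constrains. The cores determine $v^0$. Setting all remaining values to zero gives

$$
|v|=O\big(|e|+\max_i(|g_i|+|g_i'|)\big). \tag{3.1}
$$

These relations let us compute, up to noise, with a bounded number of fresh registers per operation:

- Relation 1 produces zero.
- Relation 2 produces $-g'$ from $g$. Used twice, it produces a copy.
- Two instances of relation 3 with the same $j$ give $g_{l-1}+g_l\simeq g_{i-1}+g_i$. Placing copies or zeros in three of these registers produces sums and differences in the fourth.
- Making $g_{l-1}$ a copy of $g_l$ instead produces half of a given value.

In each operation, the new relations have exactly one solution for the new registers.

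### 3.2. Realization of a given matrix

**Proposition 3.1.** *Let $m\le n\le16|\log\varepsilon|$, and let $W_1\in\{0,\pm1\}^{n\times m}$ satisfy $W_1^TW_1\ge I$. Let $\Sigma_-$ and $\Sigma_+$ be symmetric matrices of orders $n$ and $n+3$ with $\Lambda I\le\Sigma_\pm\le\varepsilon^{-1}I$. Then there are $\mathcal W$ and $2n+3$ ports with the following property. If the port values are written as $\ell=(q+t,\,q-t,\,f)$ with $q,t\in\mathbb R^n$ and $f\in\mathbb R^3$, then*

$$
\langle Q\ell,\ell\rangle=\langle(Q_0+Q_1)t,t\rangle+\langle R^{-1}(q,f),(q,f)\rangle .
$$

*Here, for certain symmetric matrices $\tilde\Sigma_\pm=\Sigma_\pm+O(1)$,*

$$
\langle Q_0t,t\rangle=\min_{x\in\mathbb R^m}\|t-W_1x\|^2_{\tilde\Sigma_-^{-1}},\qquad 0\le Q_1\le O(\varepsilon\Lambda^4\|\Sigma_-\|)\,I,
$$

$$
\tilde\Sigma_+^{-1}\le R^{-1}\le\big(1+O(\varepsilon\Lambda^4\|\Sigma_+\|)\big)\tilde\Sigma_+^{-1}.
$$

*Proof.* *First stage (indices below $N_1$).* Let $s_\pm$ be the least integers with $4^{s_\pm}\ge2\|\Sigma_\pm\|$. For each sign and each row of $\Sigma_\pm$, take a zero register and apply $g\mapsto g\pm g'$ to it $s_\pm$ times. Let $Z^\pm$ be the vector of results.

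On vectors $v$ of parity $\pm$, each application doubles. Thus $Z^\pm=K_\pm e$ with $\|K_\pm\|=O(2^{s_\pm})$. On vectors of the opposite parity, all these registers are noise.

The probe and mirror probe of a zero register enter only the corresponding component of $Z^\pm$, with gain $2^{s_\pm}$. Regarding $K_\pm$ as a map on the vectors $e$ of parity $\pm$, we obtain

$$
\Gamma_\pm:=K_\pm K_\pm^T\ge\tfrac12\,4^{s_\pm}I .
$$

Let $V_\pm$ be the contraction $\Sigma_\pm^{1/2}\Gamma_\pm^{-1/2}$, rounded to $2s_\pm$ binary digits. Then $V_\pm\Gamma_\pm V_\pm^T=\Sigma_\pm+O(1)$.

*Second stage (fresh indices above $N_1$).* Take $m$ unconstrained registers and compute their odd parts $x=(g-g')/2$. Compute $\bar Z^\pm=(Z^\pm\pm Z^{\pm\prime})/2$. Multiplying by Horner's scheme with halving, compute the registers

$$
-(W_1x+V_-\bar Z^-+V_+\bar Z^+)_\alpha\quad(\alpha\le n),\qquad -\tfrac12(V_+\bar Z^+)_\alpha\quad(n<\alpha\le n+3).
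$$

For a register $i$ of the first kind, the probe and the mirror probe at $(i,i)$ are ports. For one of the second kind, the diagonal at $(i,i)$ is a port; it is its own mirror image. There are $O(1)$ operations in total, so $N=O(1)$ suffices. We obtain

$$
t\simeq W_1x+V_-Z^-\quad(v\text{ odd}),\qquad (q,f)\simeq V_+Z^+\quad(v\text{ even}). \tag{3.2}
$$

The vectors $Z^\pm$ depend only on triangles belonging to sites in $\{0,\dots,N_1\}^2$. The noise in (3.2) depends only on triangles belonging to the other sites. Indeed, every second-stage relation and every port involves only sites with a coordinate above $N_1$. The bonds that join such a site to the reference row or column also belong to such sites.

Hence (3.2) reads $t=W_1x+B_-e$ and $(q,f)=B_+e$, where

$$
\tilde\Sigma_\pm:=B_\pm B_\pm^T=V_\pm\Gamma_\pm V_\pm^T+O(1)=\Sigma_\pm+O(1)\ge I .
$$

Here $x$ is arbitrary, and $e$ is arbitrary within its parity. In particular, $P$ is surjective.

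Since $E$ and $\mathcal W$ are invariant under the reflection, (2.3) splits exactly into an odd and an even problem. Without $E$, their values are given by $Q_0$ and $\tilde\Sigma_+^{-1}$, which proves the lower bounds.

For the upper bounds, insert the minimizers of the problems without $E$ and use (3.1). In the even case, $|v|=O(2^{s_+}|e|)$. In the odd case, $|e|\le|t|$ and $|x|\le|t-B_-e|$, so $|v|=O(2^{s_-}|t|)$. It remains to recall that $\|E\|=O(\varepsilon\Lambda^4)$. $\square$

## 4. A slow reduced problem

We fix the scales

$$
c=\Lambda^5,\qquad \bar c=\Lambda^{12},\qquad D=\Lambda^{13},\qquad k=\Lambda^{-14}.
$$

Let $\rho$ be the power of $\beta$ with $\beta\varepsilon\Lambda^{16}<\rho\le\varepsilon\Lambda^{16}$. By (A), $\rho\le\Lambda^{-20}$.

### 4.1. A folded path

Put $L_m=5D$ and $L_{i-1}=2L_i+4D$, where $m$ is the largest integer with $L_0\le\varepsilon^{-1}\Lambda^{-19}$. Then $L_0\ge\frac13\varepsilon^{-1}\Lambda^{-19}\ge\frac13\Lambda^{17}$ and $m\le2|\log\varepsilon|$. Define

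$$
u_0=(1,0),\quad u_1=(\tfrac12,\tfrac12),\quad u_2=(-\tfrac12,\tfrac12),\qquad n_0=(1,-1),\quad n_1=(1,1),\quad n_2=(0,2),
$$

and extend by $u_{j+3}=-u_j$, $n_{j+3}=-n_j$. One checks that

$$
\begin{gathered}
n_j\cdot u_{j-1}=n_j\cdot u_j=1,\qquad n_j\cdot u_{j-2}=n_j\cdot u_{j+1}=0,\\
n_j+n_{j+1}=2\operatorname{diag}(1,3)\,u_j,\qquad n_j-n_{j+1}+n_{j+2}=0 .
\end{gathered}\tag{4.1}
$$

For each *level* $i=1,\dots,m$, the breakpoints $\pm L_i$, $\pm(L_i+2D)$, $\pm(L_i+4D)$ divide $\mathbb R$ into consecutive intervals $I_{i,-3},\dots,I_{i,3}$. Let $Y_i:\mathbb R\to\mathbb R^2$ be continuous, with $Y_i(0)=0$ and $Y_i'=u_j$ on $I_{i,j}$.

We define a polygonal path in the variables $X=(x_1,\dots,x_{m+1},z_1,\dots,z_m)$ by

$$
x_1=s\in[-L_0,L_0],\qquad (x_{i+1},z_i)=Y_i(x_i).
$$

Primes now denote derivatives with respect to $s$. Along the path, $|x_{i+1}|\le L_i+D$ and $0\le z_i\le2D$. Let $\Pi$ be the diagonal matrix with $\langle\Pi X,X\rangle=x_{m+1}^2+3\sum_iz_i^2$.

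For the $n=8m$ indices $\alpha=(i,j)$ with $-3\le j\le4$, put

$$
\pi_\alpha(X)=x_i-n_j\cdot(x_{i+1},z_i)-\tau_\alpha .
$$

By (4.1), we can choose $\tau_\alpha$ such that $\pi_\alpha$ vanishes on the path whenever $x_i\in I_{i,j-1}\cup I_{i,j}$, omitting intervals that do not exist. Write $\pi(X)=WX-\tau$.

The index set $\mathcal E$ of an *edge* of the path consists of $(i,j)$ and $(i,j+1)$ for each level $i$, where $x_i\in I_{i,j}$. The set $\mathcal E$ of a *vertex* is the union of the sets of its two edges. We write $W_{\mathcal E}$ for the corresponding rows of $W$.

**Lemma 4.1.**

(a) *Vertices are at least $2D$ apart in $s$. On each edge, $|x_i'|\in\{\frac12,1\}$ for all $i$, and $\langle\Pi X',X'\rangle=1$.*

(b) *At a vertex exactly one level $i$ passes a breakpoint, and $x_i'=\pm1$ has the same value on both adjacent edges. One index of level $i$ leaves $\mathcal E$ and one enters. The entering $\pi_\alpha$ has derivative $x_i'$ on the preceding edge, and the leaving one has derivative $x_i'$ on the following edge.*

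(c) *On an edge, $|\pi_\alpha|\ge D$ unless $\alpha$ belongs to the set of one of its end vertices. At a vertex, $|\pi_\alpha|\ge D$ for $\alpha\notin\mathcal E$.*

(d) *At a vertex, $W_{\mathcal E}$ has an inverse of norm $O(1)$. On an edge, the same holds after appending the row $e_1^T$.*

(e) *Define loads $\mu^\circ$, vanishing outside $\mathcal E$, as follows. On an edge, $\mu^\circ_{(i,j)}=x_i'/2$. At a vertex of level $i$, the three indices of that level have loads $x_i'\,(1,-1,1)$, earlier levels keep their edge loads, and later levels have load $0$. Then $W^T\mu^\circ=e_1-\Pi X'$ on an edge, and $W^T\mu^\circ=e_1$ at a vertex.*

*Proof.* Call level $i$ *turning* if $|x_{i+1}|\ge L_i-2D$. This holds whenever $x_i$ is within $2D$ of a breakpoint. A level that is not turning moves along $\pm u_0$.

If level $i<m$ is turning, then $x_{i+1}$ is within $2D$ of $\pm L_i=\pm(2L_{i+1}+4D)$. Hence $|x_l|\le2D$ for all $l\ge i+2$, and no later level is turning. So at most one level is turning at a time, and $|x_i'|=1$ for that level. This gives (a) and (b).

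As a function of $x_i$, each $\pi_{(i,j)}$ is nondecreasing, with slope $1$ on the intervals next to its zero set. Outside its zero set, $|\pi_\alpha|<D$ therefore forces $s$ to be within $D$ of a vertex at which $\alpha$ enters or leaves. This proves (c).

For (d), two consecutive rows of level $i$ determine $(x_{i+1},z_i)$ from $x_i$, with coefficient vector $u_j$. Three consecutive rows also determine $x_i$, by (4.1). The earlier variables then follow by back substitution with coefficients $\pm1$.

For (e), by (4.1) the two edge loads of level $i$ contribute $x_i'e_{x_i}-x_{i+1}'e_{x_{i+1}}-3z_i'e_{z_i}$ to $W^T\mu^\circ$. The three vertex loads contribute $x_i'e_{x_i}$. The sums telescope. $\square$

### 4.2. The functional

Split $W=(W_1,W_2)$, where $W_1$ contains the columns of $x_1,\dots,x_m$. The rows $(i,2)$ of $W_1$ are the unit vectors, so $W_1^TW_1\ge I$. Put

$$
G=(\Lambda^5/\rho)^{1/2},\qquad \theta=\rho c^3,\qquad \phi=\tfrac23\Lambda c/G,\qquad \omega=\tfrac13\rho Gc .
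$$

Apply Proposition 3.1 with

$$
\Sigma_-=\bar cI+k^{-1}W_2\operatorname{diag}(1,\tfrac13,\dots,\tfrac13)W_2^T,\qquad \Sigma_+=cI+\Lambda^{-1}\gamma\gamma^T,\quad\gamma=(1,\dots,1,G,G,G).
$$

Then $\|Q_1\|=O(\varepsilon\Lambda^{18})$, and $R$ approximates $\tilde\Sigma_+$ with relative error $O(\Lambda^{-8})$. Writing $f=(f_0,f_1,f_2)$, we obtain

$$
R_{qq}=cI+O(1),\qquad R_{q_\alpha f_l}=\frac G\Lambda\big(1+O(1/c)\big),\qquad R_{f_lf_{l'}}=\frac{G^2}\Lambda\big(1+O(1/c)\big). \tag{4.2}
$$

With $\Theta=\bar cI+\tilde\Sigma_--\Sigma_-=\bar cI+O(1)$, the quadratic function

$$
\Psi_0(t)=\min_X\Big\{\tfrac12\|\pi(X)-t\|^2_{\Theta^{-1}}+\tfrac k2\langle\Pi X,X\rangle-x_1\Big\}
$$

has Hessian $Q_0$. From now on $X=X(t)$ denotes the minimizer, and $\xi=-\nabla\Psi_0(t)$. Both are affine in $t$ and satisfy

$$
t=\pi(X)-\Theta\xi,\qquad W^T\xi+k\Pi X=e_1 . \tag{4.3}
$$

Put also $\zeta=-R^{-1}(q,f)$. Let $\psi_r$ be the Huber function with $\psi_r(0)=0$ and $\psi_r'=\operatorname{Proj}_{[-r,r]}$. Our functional is

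$$
\begin{aligned}
\Psi={}&\Psi_0(t)+\tfrac12\langle Q_1t,t\rangle+\tfrac12\|(q,f)\|^2_{R^{-1}}+\sum_\alpha\big(\psi_\theta(t_\alpha+q_\alpha)+\psi_\theta(t_\alpha-q_\alpha)\big)\\
&+\psi_\phi(f_0)+\tfrac12(f_1-\omega/\beta)_+^2+\tfrac12(-f_2-\omega/\beta)_+^2 .
\end{aligned}
$$

It has the form required in Lemma 2.1. The variable $f_0$ will oscillate across its kink. The last two terms, called *walls*, will reject long steps.

We call the pair $\ell_\alpha^\pm=t_\alpha\pm q_\alpha$ a *clamp*. One of its variables is *inside* if it lies in $(-\theta,\theta)$. The clamp is *engaged* if at least one variable is inside, and *free* otherwise.

### 4.3. Newton directions and step sizes

An iterate is called *regular with parity* $\sigma=\pm1$ if it satisfies three conditions.

**(R1)** $\zeta_f=(\sigma\rho\phi/(2-\rho),0,0)$, and $|\zeta_\alpha|\le\Lambda^{1/2}\rho c$ for all $\alpha$.

**(R2)** $|\xi_\alpha|\le\frac34$ for all $\alpha$.

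**(R3)** The engaged clamps form the set $\mathcal E$ of an edge or vertex, and $X$ is within distance $D$ of that edge or vertex.

By (4.2), condition (R1) implies

$$
q_\alpha=-c\zeta_\alpha+O(\Lambda^{1/2}\rho c),\qquad f_l=-\sigma\omega\,(1+o(1)). \tag{4.4}
$$

In particular, $|\ell_\alpha^+-\ell_\alpha^-|=o(1)\,\theta$.

A dot denotes the increment under a full Newton step, and a hat the resulting value, so that $\hat t=t+\dot t$. The *phase* of $\ell^\pm_\alpha$ is $\pm\sigma$.

**Lemma 4.2.** *At a regular iterate the following statements hold.*

(a) *We have $\hat\xi=\mu^\circ+o(1)$ and $\hat\zeta_\alpha=O(1)$, with $\hat\zeta_\alpha=0$ for free clamps. On an edge, $k\dot X=X'+o(1)$ and $k\dot\ell^\pm=WX'+o(1)$. At a vertex, $\dot X$ and $\dot\ell^\pm$ are $O(\bar c)$.*

(b) *A variable of an engaged clamp $\alpha$ with phase $\varsigma$ has the increment*

$$
\begin{cases}
\tfrac12(\mu_\alpha^\circ+\tfrac23\varsigma)+o(1)&\text{if both variables are inside,}\\
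\mu_\alpha^\circ+o(1)&\text{if only this variable is inside,}\\
2c\,(\mu_\alpha^\circ+\tfrac23\varsigma+o(1))&\text{if only the other one is inside.}
\end{cases}\tag{4.5}
$$

*In the first case, $\dot\ell^+_\alpha-\dot\ell^-_\alpha=\frac23\sigma+O(1/c)$.*

(c) *The Armijo step size is $\rho$. The step lowers $\Psi$ by at most $O(\rho/k)$ and changes the sign of $\zeta_f$, leaving its modulus unchanged.*

*Proof.* Since $\omega/\phi=\Lambda^4/2$, (4.4) shows that $|f_0|>\phi$ and that neither wall is touched. Put $F^\pm_\alpha=\psi_\theta'(\ell^\pm_\alpha)+\chi^\pm_\alpha\dot\ell^\pm_\alpha$, where $\chi^\pm_\alpha$ is $1$ inside and $0$ otherwise. The Newton equations are

$$
\hat\xi-Q_1\hat t=\mu:=F^++F^-,\qquad \hat\zeta_q=F^+-F^-,\qquad \hat\zeta_f=(-\sigma\phi,0,0). \tag{4.6}
$$

From (4.2) we get

$$
\dot q_\alpha=\tfrac23\sigma c-c\hat\zeta_\alpha+O(1+|\hat\zeta_q|). \tag{4.7}
$$

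There are three cases for a clamp.

- If it is free, both variables lie on the same side. Then $\hat\zeta_\alpha=0$ and $\mu_\alpha=O(\theta)$.
- If only $\ell^\pm_\alpha$ is inside, then $\dot\ell^\pm_\alpha=\mu_\alpha+O(\theta)$ and $\hat\zeta_\alpha=\pm\mu_\alpha+O(\theta)$.
- If both are inside, then $\mu_\alpha=2\hat t_\alpha$ and $\hat\zeta_\alpha=2\hat q_\alpha$. By (4.7), $\hat\zeta_\alpha=\frac23\sigma+O((1+|\hat\zeta_q|)/c)$.

Hence $\hat\zeta_q=O(1+|\mu|)$, and $\dot t_\alpha=O(c(1+|\mu|))$ for engaged clamps.

Let $\mathcal N=1+|\hat\xi|+k|\dot X|$. By (4.3) and (R3), $\hat t=O(L_0\mathcal N)$, so $Q_1\hat t=O(\mathcal N/\Lambda)$. It follows that $\mu=\hat\xi+O(\mathcal N/\Lambda)$, and that $\hat\xi_\alpha=O(\mathcal N/\Lambda)$ for free clamps. As $\Pi X=O(D)$, (4.3) gives

$$
W_{\mathcal E}\dot X=O(\bar c\,\mathcal N),\qquad W_{\mathcal E}^T\hat\xi_{\mathcal E}+k\Pi\dot X=e_1+O(\mathcal N/\Lambda).
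$$

At a vertex, Lemma 4.1(d) yields $\dot X=O(\bar c\,\mathcal N)$. On an edge it yields $\dot X=\dot x_1X'+O(\bar c\,\mathcal N)$. Multiplying the second equation by $X'$ then gives $k\dot x_1=1+O(\mathcal N/\Lambda)$.

In both cases, Lemma 4.1(d) and (e) imply $\hat\xi=\mu^\circ+O(\mathcal N/\Lambda)$. Therefore $\mathcal N=O(1)$. Statements (a) and (b) now follow from (4.3), (4.7) and the three cases.

To prove (c), let $d$ be the Newton direction and $\lambda^2=-\langle\nabla\Psi,d\rangle$. Then

$$
\lambda^2=\langle\Theta\dot\xi,\dot\xi\rangle+k\langle\Pi\dot X,\dot X\rangle+\langle Q_1\dot t,\dot t\rangle+\langle R\dot\zeta,\dot\zeta\rangle+\sum_{\alpha,\pm}\chi^\pm_\alpha(\dot\ell^\pm_\alpha)^2 .
$$

The last three terms are $O(\Lambda^{11})$, so $\lambda^2=O(1/k)$. On an edge, the second term is $(1+o(1))/k$. At a vertex, some $|\dot\xi_\alpha|$ is at least $\frac14-o(1)$, by (R2). Thus $\lambda^2\ge\bar c/20=\Lambda^{12}/20$ in both cases.

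By (4.2), (4.4) and (4.6),

$$
f_l+r\dot f_l=\sigma\omega\,(2r/\rho-1+o(1))\qquad\text{for }0\le r\le\rho/\beta .
$$

At $r=\rho$ no wall is touched. The excess of $\Psi$ over its linearization is then at most

$$
\tfrac12\rho^2\lambda^2+O(\rho^2/k^2)+2\phi\rho|\dot f_0|=\tfrac12\rho^2\lambda^2+O(\rho\Lambda^{11})<(1-\delta)\rho\lambda^2 .
$$

So $\rho$ passes the Armijo test.

At $r=\rho/\beta$, one wall contributes $\frac12\omega^2(1/\beta-1+o(1))^2$, where $\omega^2=\rho\Lambda^{15}/9$. By convexity, the other terms decrease by at most $r\lambda^2=O(\rho\Lambda^{14})$. Hence $\Psi$ increases at this step size and, by convexity again, at every larger one.

Finally, the decrease of $\Psi$ is at most $\rho\lambda^2$, and $(1-\rho)\zeta_f+\rho\hat\zeta_f=-\zeta_f$. $\square$

### 4.4. The motion of a clamp

A clamp *grips* if it is engaged and any variable that is not inside lies within $\rho$ of $[-\theta,\theta]$, with its phase pointing inward. It is *settled at* $\pm\theta$ if it grips and both variables are within $5\rho c$ of that point. We drop the index $\alpha$ and put $\Delta=|\ell^+-\ell^-|$.

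**Lemma 4.3.** *Along consecutive regular iterates the following statements hold.*

(a) *A gripping clamp with $\mu^\circ\operatorname{sign}t\le\frac12$ grips after the step. During $j$ such steps, $\Delta$ exceeds the larger of $5\rho c$ and its initial value by at most $\rho+O(\rho j/c)$.*

(b) *A gripping clamp with constant load, $\frac14\le|\mu^\circ|\le\frac12$, is settled at $\theta\operatorname{sign}\mu^\circ$ from step $130c^3$ on.*

(c) *A clamp settled at $\pm\theta$ with load $\pm1$ becomes free on that side within $36c$ steps. Meanwhile $\Delta\le150\rho c^2$.*

(d) *Suppose a clamp is engaged, both variables are within $\theta/4$ of $\mp\theta$, $\Delta\le160\rho c^2$, and its load satisfies $\pm\mu^\circ\ge\frac12$. Then it stays engaged and grips after $O(c)$ steps. Meanwhile $\Delta=O(\rho c^2)$.*

*Proof.* We use (4.5), noting that phases alternate. By symmetry, we treat only one sign in each part.

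(a) If $|t|\le\theta/2$, both variables remain inside. Let $t>\theta/2$.

If both are inside, the variable of phase $-1$ moves down. The other may leave by less than $\rho$, and its phase then becomes $-1$.

If one variable is outside, it jumps down by an amount between $\rho c/4$ and $4\rho c$, and so returns inside. The other may leave by less than $\rho$, again with phase $-1$ afterwards. In both cases the clamp still grips.

A run of $j$ steps with both variables inside changes $\Delta$ by at most $\frac23\rho+O(\rho j/c)$. A jump either reduces $\Delta$ by at least $\rho c/5$ or leaves $\Delta\le5\rho c$. This proves the bound.

(b) Let $\mu^\circ>0$. A variable jumps down only from $[\theta,\theta+\rho]$. In any two consecutive steps without such a jump, it gains at least

$$
\rho\big(\mu^\circ+\tfrac12(\mu^\circ-\tfrac23)-o(1)\big)\ge\rho/30 .
$$

It therefore reaches $\theta=\rho c^3$ within $130c^3$ steps. Afterwards it stays above $\theta-4\rho c-\rho$.

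(c) For load $1$, all increments in (4.5) lie between $\frac17$ and $4c$. Both variables have thus left after at most $35c+1$ steps, and the bound on $\Delta$ follows.

(d) Let $\mu^\circ\ge\frac12$, and suppose one variable lies at or below $-\theta$. The other is inside and rises by at most $2\rho$ per step. The outer variable gains at least $\rho c$ in every two steps and loses at most $\rho c$ in a single step. So both are inside after $O(c)$ steps. $\square$

### 4.5. The iterates follow the path

Let $\xi^\circ$ equal $\frac12$ at the indices $(1,-1)$ and $(1,2)$, and $0$ elsewhere. Then $W^T\xi^\circ=e_1$. We start from

$$
t^0=\pi(0)-\bar c\,\xi^\circ,\qquad \zeta_q=0,\qquad \zeta_f=(\rho\phi/(2-\rho),0,0). \tag{4.8}
$$

**Proposition 4.1.** *All iterates with $\nu\le\varepsilon^{-2}\Lambda^{-50}$ are regular, with parity $(-1)^\nu$.*

*Proof.* The point $\pi(0)-\Theta\xi^\circ$ satisfies (4.3) with $X=0$ and $\xi=\xi^\circ$. It differs from $t^0$ by $O(1)$. Hence $X=O(1)$ and $\xi=\xi^\circ+o(1)$ initially.

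On the set $\mathcal E$ of the edge through $s=0$ we have $t_\alpha^0=0$ and $q_\alpha=O(\rho c)$. These clamps grip, and all others are free by Lemma 4.1(c). The initial iterate is thus regular.

We proceed by induction. Assuming regularity so far, we show that edge stages and vertex stages alternate along the path, and that the next iterate is regular. Each step changes $x_1$ by $O(\rho/k)$. The total change is $O(\varepsilon^{-1}\Lambda^{-20})=O(L_0/\Lambda)$, so the end of the path is never approached.

By (4.3) and (R2),

$$
t=\pi(X)+O(\bar c). \tag{4.9}
$$

Engaged clamps have $|t_\alpha|\le2\theta$. By Lemma 4.1(d), $X$ is therefore within $O(\bar c)$ of the current vertex, or of the line through the current edge.

*Edge stage.* By Lemma 4.2(a), $x_1$ grows by $(1+o(1))\rho/k$ per step. The clamp released at the preceding vertex moves away from $[-\theta,\theta]$. The clamp entering at the next vertex moves toward it, in the direction $x_i'$. All other free clamps remain free, by (4.9) and Lemma 4.1(c).

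The steps of the entering clamp are $O(\rho/k)=o(1)\,\theta$, so it cannot jump over the interval. It becomes engaged close to the end $-\theta x_i'$. By (4.9), $X$ is then within $O(\bar c)$ of the vertex.

The stage lasts at least $Dk/\rho\ge\Lambda^{19}$ steps, far more than $130c^3$. All loads on $\mathcal E$ satisfy $\frac14\le|\mu^\circ_\alpha|\le\frac12$. By Lemma 4.3(a), (b) and (d), all clamps in $\mathcal E$ stay engaged. Each is settled at $\theta\operatorname{sign}\mu_\alpha^\circ$ when the stage ends.

*Vertex stage at level $i$.* The leaving clamp is settled at $\theta x_i'$ and now has load $x_i'$. By Lemma 4.3(c), it becomes free within $36c$ steps. During this time, the variables of engaged clamps move by only $O(\rho c^2)=o(1)\,\theta$.

The middle clamp of level $i$ is near $\theta x_i'$ and has load $-x_i'$. The entering clamp is near $-\theta x_i'$ and has load $x_i'$, followed by $x_i'/2$ on the next edge. Both loads point inward. All other loads have modulus at most $\frac12$. Lemma 4.3(a) and (d) therefore keep all these clamps engaged. Free clamps remain free by Lemma 4.1(c).

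So the stage ends with the set $\mathcal E$ of the next edge. This proves (R3).

*Condition (R2).* Each step replaces $\xi$ by $(1-\rho)\xi+\rho\hat\xi$. On edges $|\hat\xi_\alpha|\le0.6$, so an edge stage multiplies any excess of $|\xi_\alpha|$ over $0.6$ by at most $e^{-1/\Lambda}$. A vertex stage adds at most $72\rho c\le72\Lambda^{-15}$. Hence $|\xi_\alpha|\le0.7$ at the start of each vertex stage, and $|\xi_\alpha|\le\frac34$ throughout.

*Condition (R1).* The condition on $\zeta_f$ follows from Lemma 4.2(c). One step changes $\zeta_\alpha$ by $O(\rho)$, so (4.4) remains valid at the next iterate.

While a clamp is free, $\zeta_\alpha$ is multiplied by $1-\rho$ in each step. It started either at $0$ or at a release with $\Delta\le150\rho c^2$. By (4.4), a free clamp thus has $\Delta\le160\rho c^2$, and so does one that has just become engaged. This is the hypothesis needed in Lemma 4.3(d).

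An engaged clamp is never more than $O(c^3)$ steps past the start of the iteration, its engagement, or a settled state. Lemma 4.3 then gives $\Delta=O(\rho c^2)$. In all cases, (4.4) yields $\zeta_\alpha=O(\rho c)$, which implies (R1). $\square$

## 5. The lower bound

**Theorem 5.1.** *There is an absolute constant $p$, and for all $\beta,\delta\in(0,1)$ there is $\varepsilon_0>0$, with the following property. If $\varepsilon\le\varepsilon_0$ and*

$$
\varepsilon^{1/36}\le h_J\le|\log\varepsilon|^{-p},
$$

*then there are a discrete desired state $y_0$, finite piecewise constant bounds $a<b$ and an initial iterate $w^0$ such that the iterates (2.1) satisfy*

$$
h(w^\nu)-h(w^*)>\tfrac12\big(h(w^0)-h(w^*)\big)>0\qquad\text{for all }\nu\le h_J^{50}\,\varepsilon^{-2}.
$$

*Proof.* Consider $\Psi$ with the initial iterate (4.8). All terms of $\Psi$ other than $\Psi_0$ are nonnegative, so $\Psi(\ell^0)\ge-x_1=-O(1)$.

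Let $\bar X$ be the point of the path at $s=L_0$. Let $\bar\ell$ be given by $t=\pi(\bar X)$, $q=0$ and $f=0$. Since $|t|=O(L_0)$,

$$
\Psi(\bar\ell)\le-L_0+O(kD^2)+O(\varepsilon\Lambda^{18}L_0^2)+O(\theta L_0)=-(1-o(1))L_0 .
$$

By Proposition 4.1 and Lemma 4.2(c), the first $\varepsilon^{-2}\Lambda^{-50}$ steps lower $\Psi$ by at most

$$
\varepsilon^{-2}\Lambda^{-50}\,O(\rho/k)=O(L_0/\Lambda)=o(1)\,L_0 .
$$

Lemma 2.1 transfers these estimates to $h$. $\square$

**Corollary 5.1.** *Let $\nu(\varepsilon)$ be the largest number of steps that (2.1) needs to halve $h(w^0)-h(w^*)$, taken over all $J$, $y_0$, piecewise constant bounds $a<b$ and initial iterates. There is $C=C(\beta,\delta)$ such that, for all small $\varepsilon$,*

$$
\varepsilon^{-2}\,|\log\varepsilon|^{-C}\le\nu(\varepsilon)\le C\,\varepsilon^{-2}.
$$

*The Uzawa iteration with the fixed preconditioner $M$ never needs more than $C\varepsilon^{-1}$ steps.*

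*Proof.* Apply Theorem 5.1 with the least $J$ such that $2^J\ge|\log\varepsilon|^p$. The upper bounds follow from Proposition 2.1. $\square$

Choosing instead $\varepsilon=\exp(-h_J^{-1/p})$ gives at least $\exp(h_J^{-1/p})$ steps on $\mathcal T_J$ for all large $J$. So, even for this model problem, no bound on the number of steps before termination can be polynomial in the number of unknowns and uniform in $\varepsilon$.

**Remark.** The result is an asymptotic worst-case statement in exact arithmetic. We have not optimized the exponents $36$, $50$ and $p$, and the theorem does not reach the parameter values used in the experiments of [5]. It also gives no bound in the limit $h_J\to0$ at fixed $\varepsilon$. The proof uses piecewise constant controls, variable bounds and Armijo's rule. We leave open whether the exponent $2$ persists for the bounds $\pm1$, for piecewise linear controls, or for exact line search.
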